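\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
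\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxh}{\hat{\mathbf{x}}}
\newcommand{\vyh}{\hat{\mathbf{y}}}
\newcommand{\vxb}{\overline{\mathbf{x}}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vpib}{\overline{\bm{\pi}}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vnu}{\bm{\nu}}
\newcommand{\vom}{\bm{\omega}}
\newcommand{\xout}{\mathbf{x}^{\mathrm{out}}}
\newcommand{\yout}{\mathbf{y}^{\mathrm{out}}}
\newcommand{\opt}{\mathrm{OPT}}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Solving Packing and Covering LPs in
$\Theta\big(\frac{1}{\epsilon}\big(\frac{\log\Delta}{\log\log\Delta}\big)^2\big)$\\
Distributed Iterations}
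\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of communication are needed to solve packing and covering linear programs to relative error $\epsilon$, jointly in $\epsilon$ and in the maximum number $\Delta$ of non-zeros in a row or column. A single deterministic algorithm finds feasible, $\epsilon$-optimal solutions to both problems in $O(\frac{1}{\epsilon}(\frac{\log\Delta}{\log\log\Delta})^2)$ iterations, each consisting of four matrix-vector products and closed-form coordinate updates. The bound depends neither on the size of the program nor on its coefficients, and it contains no $\log(1/\epsilon)$ factor. It improves the $O(\log^2(mn\|\mA\|_\infty/\epsilon)/\epsilon^2)$ distributed iterations of Diakonikolas and Orecchia. With a different initialization, the algorithm also improves the matrix-vector complexity of the recent accelerated parallel solver of Diakonikolas and Kornowski. We prove a lower bound that matches the distributed bound up to a constant factor for all $\epsilon\le 1/6$ and all large $\Delta$. It holds for packing alone and for covering alone, for $0/1$ matrices, and for randomized algorithms with unbounded messages. Thus the cost of accuracy and the cost of large degrees necessarily multiply.
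\end{abstract}

\section{Introduction}\label{sec:intro}

A non-negative matrix $\mA\in\mathbb{R}^{m\times n}$ defines a packing linear program (LP) and its dual covering LP:
\begin{align}
&\max\{\innp{\ones,\vx}:\ \mA\vx\le\ones,\ \vx\ge\zeros\},\tag{P}\label{eq:P}\\
&\min\{\innp{\ones,\vy}:\ \mA^T\vy\ge\ones,\ \vy\ge\zeros\}.\tag{C}\label{eq:C}
\end{align}
Arbitrary positive objectives and right-hand sides reduce to this form by scaling rows and columns. We assume that no row or column of $\mA$ is zero, and place no restriction on the magnitudes of the entries. We write $\opt$ for the common optimal value, $N$ for the number of non-zeros, and $\Delta\ge4$ for an upper bound on the number of non-zeros in any row or column.

In the distributed model, each row and each column is a processor, and row $i$ is linked to column $j$ when $A_{ij}\neq0$. A processor knows its own entries of $\mA$, the accuracy $\epsilon$, and $\Delta$. It exchanges messages with its neighbors in synchronous rounds and finally outputs its own coordinate of the solution. The parallel model is more permissive, since it allows global operations such as normalizing a vector.

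Diakonikolas and Orecchia \cite{DO17}, following Allen-Zhu and Orecchia \cite{AO15}, solve both \eqref{eq:P} and \eqref{eq:C} in $O(\log^2(mn\|\mA\|_\infty/\epsilon)/\epsilon^2)$ distributed iterations. Here $\|\mA\|_\infty$, the width, is the largest entry once the smallest positive entry is scaled to one. They asked whether acceleration is possible. For the parallel model, Diakonikolas and Kornowski \cite{DK26} recently gave a positive answer, with $O(\log(m)\log(mn/\epsilon)/\epsilon)$ matrix-vector products. All of these bounds grow with the size of the program even when $\Delta$ is constant. Kuhn, Moscibroda, and Wattenhofer \cite{KMW06} avoid that growth, but their bound scales with $1/\epsilon^4$ and depends on the coefficients.

We show that the number of distributed iterations that is necessary and sufficient is
\begin{equation}\label{eq:main}
\Theta\bigg(\frac1\epsilon\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2\bigg).
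\end{equation}
Within this many iterations, our algorithm returns exactly feasible $\vx$ and $\vy$ with $\innp{\ones,\vx}\ge(1-\epsilon)\innp{\ones,\vy}$ (Theorem~\ref{thm:main}). It is deterministic and uses no identifiers, and in each round a processor sends at most one number, the same to all of its neighbors. As in \cite{DO17}, we work with exact real arithmetic and do not analyze bit complexity. If $\mA$ is accessible only through matrix-vector products, the algorithm needs
$O\big(\frac{\log(m)\log(mn)}{\epsilon(\log\log m)^2}\big)$
of them. Compared with \cite{DK26}, this removes $\epsilon$ from the logarithm and saves a further factor of $(\log\log m)^2$. The matching lower bound (Theorem~\ref{thm:lower}) applies to all distributed algorithms and requires no relation between $\epsilon$ and $\Delta$.

\subsection{Related Work}

Width-independent solvers go back to the $\widetilde O(1/\epsilon^4)$-iteration parallel algorithm of Luby and Nisan \cite{LN93}; distributed algorithms followed in \cite{BBR04,KMW06,AK09}. The dependence on the accuracy was lowered to $1/\epsilon^2$ in \cite{AO15,MRWZ16,DO17}. Total work $\widetilde O(N/\epsilon)$ was first reached by sequential randomized coordinate methods \cite{AO19,WRM16}. Boob, Sawlani, and Wang \cite{BSW19} obtained a parallel $1/\epsilon$ rate, even for mixed packing and covering, at the price of a factor linear in the row sparsity. The solver of \cite{DK26} applies mirror prox to a logarithmic reformulation over two simplices, so its proximal steps couple all coordinates. The same paper proves that deterministic algorithms need $\Omega(\log(1/\epsilon)/\epsilon)$ matrix-vector products. It also reports an independent $\widetilde O(1/\epsilon)$-depth algorithm for \eqref{eq:P} alone \cite[Section~1.4]{DK26}.

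A second line of work seeks round counts that do not depend on the size of the network. The algorithm of \cite{KMW06} takes $O(\log\Gamma_p\log\Gamma_d/\epsilon^4)$ rounds, where $\Gamma_p$ and $\Gamma_d$ are the largest normalized row and column sums. For $0/1$ matrices this is $O(\log^2\Delta/\epsilon^4)$. Better dependence on $\epsilon$ is known in special cases, such as packing with sparse columns \cite{LOW24} and fractional matching \cite{AKO18,CR26}. Kuhn, Moscibroda, and Wattenhofer \cite{KMW16} proved that constant-factor approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, and Bar-Yehuda, Censor-Hillel, and Schwartzman \cite{BCS17} matched this for vertex cover. With randomization and unbounded messages, $O(\log(m+n)/\epsilon)$ rounds always suffice \cite{KMW16}. That bound is incomparable with \eqref{eq:main}, and it forces our hard instances to be large.

We use several known ideas. The covering variables take mirror-prox steps \cite{Nem04} with respect to a shifted entropy, a regularizer familiar from online covering \cite{BCN14}. The Cauchy--Schwarz step in Lemma~\ref{lem:smooth} is the one behind local smoothness in \cite{DO17}; related estimates underlie area convexity \cite{She17}. Gaining a $\log\log\Delta$ factor by raising variables in polylogarithmic multiples is an idea from \cite{BCS17}. The lower bound follows the method of \cite{KMW16}, in which clusters of geometrically varying sizes are lifted to a graph of large girth. We verify indistinguishability through color refinement; see \cite{GKMS14} for its relation to LPs and \cite{KV15} for graphs on which it is slow. What is new is the surcharge that keeps the constraints bounded without adding to the duality gap, its combination with an implicit packing step, and a hard gadget that can be chained without loss.

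\subsection{Notation and Preliminaries}

\paragraph{Notation.} Logarithms are natural unless a base is shown, and vector inequalities hold coordinatewise. We write $[t]_+=\max\{t,0\}$, and $|\vx|=\innp{\ones,\vx}$ for a non-negative vector $\vx$. The \emph{load} of row $i$ is $(\mA\vx)_i$, and a vector indexed by the columns is \emph{feasible} if it is feasible for \eqref{eq:P}. We fix a relation $i\sim j$ between rows and columns that holds whenever $A_{ij}>0$.

\paragraph{Offsets.} Our iterates start at zero. The multiplicative updates act on $\vx+\vp$ and $\vy+\vq$, for two fixed vectors with the following properties.

\begin{definition}\label{def:offsets}
Let $P>0$ and $16\le Q\le P^2$. Positive vectors $\vp\in\mathbb{R}^n$ and $\vq\in\mathbb{R}^m$ are \emph{$(P,Q)$-offsets} if $\mA\vp\le\ones$, $|\vq|\le\opt$, and every feasible $\vx$ satisfies
\[
\vx\le P\vp\qquad\text{and}\qquad\sum_{j:\,i\sim j}x_j\le Qq_i\quad\text{for all } i.
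\]
\end{definition}

\begin{proposition}\label{prop:offsets}
Offsets can be chosen in either of the following ways.
\begin{enumerate}
\item (Local offsets.) Let $i\sim j$ mean $A_{ij}>0$. Then $p_j=1/(\Delta\max_iA_{ij})$ and $q_i=\frac1\Delta\sum_{j:\,i\sim j}p_j$ are $(\Delta,\Delta^2)$-offsets.
\item (Global offsets.) Let $m\ge4$, let $i\sim j$ for all $i,j$, and let $c_j=(\mA^T\ones)_j$. Then $p_j=1/(nc_j)$ and $q_i=1/(m\min_jc_j)$ are $(mn,m^2)$-offsets.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case $A_{ij}p_j\le1/\Delta$, so $\vp$ is feasible. Each column has at most $\Delta$ neighbors, so $|\vq|\le|\vp|\le\opt$. A feasible $\vx$ has $x_j\le1/\max_iA_{ij}=\Delta p_j$, and summing over the neighbors of $i$ gives the bound $\Delta^2q_i$.

In the second case $A_{ij}p_j\le1/n$, so $\vp$ is feasible. Each vector $\ve_j/c_j$ is feasible, so $|\vq|=1/\min_jc_j\le\opt$. A feasible $\vx$ has $\sum_jc_jx_j\le m$, which gives $x_j\le mnp_j$ and $|\vx|\le m^2q_i$.
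\end{proof}

\paragraph{Shifted Entropy.} The Bregman divergence of $\sum_i(y_i+q_i)\log(y_i+q_i)$ is
\[
D(\vv,\vy)=\sum_{i=1}^m\Big((v_i+q_i)\log\frac{v_i+q_i}{y_i+q_i}-v_i+y_i\Big)\ \ge0,\qquad\vv,\vy\ge\zeros.
\]
For a step size $\gamma>0$, the minimizer of $D(\cdot,\vy)-\gamma\innp{\vr-\ones,\cdot}$ over the non-negative orthant is
\begin{equation}\label{eq:G}
G_i(\vy,\vr)=\big[(y_i+q_i)e^{\gamma(r_i-1)}-q_i\big]_+.
\end{equation}

\begin{fact}\label{fact:bregman}
Let $\vv,\vy\ge\zeros$.
\begin{enumerate}
\item If $\vy'=G(\vy,\vr)$, then $\gamma\innp{\vr-\ones,\vv-\vy'}\le D(\vv,\vy)-D(\vv,\vy')-D(\vy',\vy)$.
\item If $\vv+\vq\le2\vw$ and $\vy+\vq\le2\vw$, then $D(\vv,\vy)\ge\frac14\sum_i(v_i-y_i)^2/w_i$.
\item If $\vv\le Q\vq$, then $D(\vv,\zeros)\le|\vv|\log(1+Q)$.
\end{enumerate}
\end{fact}
The first part is the usual three-point inequality, that is, the optimality condition for $\vy'$. The second holds because $(t\log t)''=1/t$, and the third because $q_i\log(1+v_i/q_i)\le v_i$.

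\section{Algorithm and Convergence Analysis}\label{sec:algo}

Given $(P,Q)$-offsets, we set
\begin{equation}\label{eq:params}
\begin{gathered}
B=4+(\log Q)^{1/4},\qquad R=4B^2,\qquad\gamma=\frac1{4R},\qquad\tau=1+\Big\lceil\log_B\frac{RQ}{\gamma}\Big\rceil,\\
\lambda=1+\frac{\tau}{\log B},\qquad L=\log(RP),\qquad C=(\lambda+2)L+\frac{\log(1+Q)}{\gamma}.
\end{gathered}
\end{equation}
Then $B\ge5$, $R=O(\sqrt{\log Q})$, $\lambda=O(\log Q/(\log\log Q)^2)$, and $L=O(\log P)$. Since $Q\le P^2$,
\begin{equation}\label{eq:Cbound}
C=O\Big(\frac{\log P\,\log Q}{(\log\log Q)^2}\Big).
\end{equation}
Rows are updated by the map $G$ from \eqref{eq:G}, and columns by
\begin{equation}\label{eq:F}
F_j(\vx,\vs)=\Big[(x_j+p_j)\,\frac{\lambda_j+1}{\lambda_j+s_j}-p_j\Big]_+,\qquad\text{where }\lambda_j=\lambda+(\mA^T\vq)_j.
\end{equation}
Algorithm~\ref{algo} gives the complete method. The accuracy $\epsilon$ affects only the number of iterations $K$.

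\begin{algorithm}[ht]
\caption{\textsc{SurchargeLP}$(\mA,\epsilon)$}\label{algo}
\begin{algorithmic}[1]
\State Compute offsets $\vp,\vq$ (Proposition~\ref{prop:offsets}), the parameters \eqref{eq:params}, and the numbers $\lambda_j$
\State $\vx^{(0)}=\zeros$, \ $\vy^{(0)}=\vz^{(0)}=\zeros$, \ $K=\lceil C/\epsilon\rceil$
\For{$k=1,\dots,K$}
\State $\vxh^{(k)}=F\big(\vx^{(k-1)},\mA^T(\vy^{(k-1)}+\vz^{(k-1)})\big)$ \Comment{trial step}
\State $\vyh^{(k)}=G\big(\vy^{(k-1)},\mA\vxh^{(k)}\big)$
\State $\vpi^{(k)}=\vyh^{(k)}+\vz^{(k-1)}$ \Comment{prices}
\State $\vx^{(k)}=F\big(\vx^{(k-1)},\mA^T\vpi^{(k)}\big)$ \Comment{actual step}
\State $\vy^{(k)}=G\big(\vy^{(k-1)},\mA\vx^{(k)}\big)$
\State $z_i^{(k)}=Bz_i^{(k-1)}+\gamma q_i$ if $(\mA\vx^{(k)})_i\ge B$, and $z_i^{(k)}=0$ otherwise \Comment{surcharge}
\EndFor
\State $\vxb=\frac1K\sum_{k=1}^K\vx^{(k)}$, \ $\vpib=\frac1K\sum_{k=1}^K\vpi^{(k)}$
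\State $x^{\mathrm{out}}_j=\overline x_j/\theta_j$, where $\theta_j=\max\{1,\max_{i:\,i\sim j}(\mA\vxb)_i\}$
\State $\yout=\big(\vpib+\frac LK\vq\big)\big/\big(1-\frac{(\lambda+1)L}{K}\big)$
\State\Return $\xout,\yout$
\end{algorithmic}
\end{algorithm}

The algorithm can be read as a discretization of the dynamics $\dot x_j=x_j(1-(\mA^T\vy)_j)$, $\dot y_i=y_i((\mA\vx)_i-1)$. Long steps are unstable when either $\mA^T\vy$ or $\mA\vx$ is large. The update \eqref{eq:F} is an implicit Euler step, and it makes the size of $\mA^T\vy$ irrelevant. To control $\mA\vx$, an overloaded row adds a \emph{surcharge} $z_i$ to its price. The surcharge grows by a factor $B$ per iteration, and loads are allowed to rise by another factor $B$ before it takes effect. Each of these two factors saves one $\log\log\Delta$.

\subsection{Bounded Loads and Local Smoothness}

Write $\vu^{(k)}=\vx^{(k)}+\vp$. We first show that every iterate satisfies the packing constraints up to the factor $R$.

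\begin{lemma}\label{lem:load}(Bounded loads.)
For all $k\ge0$ we have $\mA\vu^{(k)}\le\frac R2\ones$, and for all $k\ge1$ we have $\mA\vxh^{(k)}\le R\ones$.
\end{lemma}
\begin{proof}
All prices are non-negative, $\lambda_j\ge\lambda\ge1$, and $\vu^{(k-1)}\ge\vp$. So \eqref{eq:F} implies:
\begin{itemize}
\item[(a)] both $\vu^{(k)}$ and $\vxh^{(k)}+\vp$ are at most $(1+1/\lambda)\vu^{(k-1)}\le2\vu^{(k-1)}$;
\item[(b)] if $A_{ij}z_i^{(k-1)}\ge1$ for some $i$, then $u_j^{(k)}\le u_j^{(k-1)}$.
\end{itemize}
By (a), the second claim follows from the first, which we prove by induction. For $k=0$ it holds because $\mA\vp\le\ones$. Assume it for $k-1$. Then $\vu^{(k)}/R$ is feasible by (a). Fix a row $i$ and let $Z=RQq_i$. Definition~\ref{def:offsets} gives $\sum_{j:\,i\sim j}u_j^{(k)}\le Z$, and therefore
\begin{equation}\label{eq:small}
\sum_{j:\,A_{ij}<1/Z}A_{ij}u_j^{(k)}\le1.
\end{equation}

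Let $k_0\le k$ be the last index with $(\mA\vx^{(k_0)})_i<B$; it exists since $\vx^{(0)}=\zeros$. Then $(\mA\vu^{(k_0)})_i\le B+1$. The surcharge of row $i$ is raised in each of the iterations $k_0+1,\dots,k$, so
\[
z_i^{(l)}\ge B^{\tau-1}\gamma q_i\ge Z\qquad\text{whenever }k_0+\tau\le l\le k.
\]
By (b), among the iterations $k_0+1,\dots,k$, a column with $A_{ij}\ge1/Z$ can grow only in the first $\tau$. By (a), such a column has $u_j^{(k)}\le e^{\tau/\lambda}u_j^{(k_0)}\le Bu_j^{(k_0)}$. Together with \eqref{eq:small}, this gives
$(\mA\vu^{(k)})_i\le B(B+1)+1\le2B^2=R/2$.
\end{proof}

The load bound alone makes the response of the columns a Lipschitz function of the prices, in the local norm of the shifted entropy. For iteration $k$, define
\[
\vw^{(k)}=\vy^{(k-1)}+\vq,\qquad\|\va\|_k^2=\sum_{i=1}^m a_i^2/w_i^{(k)}.
\]

\begin{lemma}\label{lem:smooth}(Local smoothness.)
For all $k\ge1$ and $\va\in\mathbb{R}^m$,
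\[
\innp{\va,\mA\vx^{(k)}-\mA\vxh^{(k)}}\le R\,\|\va\|_k\,\|\vyh^{(k)}-\vy^{(k-1)}\|_k.
\]
\end{lemma}
\begin{proof}
Let $\vw=\vw^{(k)}$, $\vd=\vyh^{(k)}-\vy^{(k-1)}$, $\vs=\mA^T(\vy^{(k-1)}+\vz^{(k-1)})$, and $\vs'=\mA^T\vpi^{(k)}=\vs+\mA^T\vd$. Put $\varphi_j(t)=u_j^{(k-1)}\frac{\lambda_j+1}{\lambda_j+t}$. Since $[\cdot]_+$ is $1$-Lipschitz,
\[
|x_j^{(k)}-\hat x_j^{(k)}|\le|\varphi_j(s_j')-\varphi_j(s_j)|=\varphi_j(s_j')\,\frac{|s_j'-s_j|}{\lambda_j+s_j}\le u_j^{(k)}\,\frac{|(\mA^T\vd)_j|}{(\mA^T\vw)_j}.
\]
The last step uses $\varphi_j(s'_j)\le u_j^{(k)}$, $\lambda_j\ge(\mA^T\vq)_j$, and $s_j\ge(\mA^T\vy^{(k-1)})_j$. By Cauchy--Schwarz, the left-hand side of the lemma is thus at most $\sqrt{S(\va)S(\vd)}$, where
$S(\va)=\sum_ju_j^{(k)}(\mA^T\va)_j^2/(\mA^T\vw)_j$.
Cauchy--Schwarz also gives $(\mA^T\va)_j^2\le(\mA^T\vw)_j\sum_iA_{ij}a_i^2/w_i$. Hence, by Lemma~\ref{lem:load},
\[
S(\va)\le\sum_i(\mA\vu^{(k)})_i\,\frac{a_i^2}{w_i}\le R\|\va\|_k^2,
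\]
and likewise $S(\vd)\le R\|\vd\|_k^2$.
\end{proof}

\subsection{The Gap Bound and Convergence}

The next lemma compares the average cost of the prices with the average packing value, after an arbitrary penalty $\vv$ is charged for the violated constraints.

\begin{lemma}\label{lem:main}(Main Lemma.)
For every $\vv\ge\zeros$,
\[
|\vpib|-|\vxb|+\innp{\vv,\mA\vxb-\ones}\le\frac{D(\vv,\zeros)}{\gamma K}.
\]
\end{lemma}

Before proving it, we derive the guarantee for the packing solution. The penalty is chosen to equal the value lost in the final rescaling.

\begin{theorem}\label{thm:packing}
The vector $\xout$ is feasible for \eqref{eq:P}, and $|\vpib|\le\big(1+\frac{\log(1+Q)}{\gamma K}\big)|\xout|$.
\end{theorem}
\begin{proof}
Every column $j$ with $A_{ij}>0$ is divided by at least $\max\{1,(\mA\vxb)_i\}$, so $(\mA\xout)_i\le1$. For each $j$ with $\theta_j>1$, choose a row $i(j)\sim j$ with $(\mA\vxb)_{i(j)}=\theta_j$, and let $v_i=\sum_{j:\,i(j)=i}x_j^{\mathrm{out}}$. Then
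\[
\innp{\vv,\mA\vxb-\ones}=\sum_jx_j^{\mathrm{out}}(\theta_j-1)=|\vxb|-|\xout|.
\]
Moreover $|\vv|\le|\xout|$, and $\vv\le Q\vq$ because $\xout$ is feasible. Lemma~\ref{lem:main} and Fact~\ref{fact:bregman}(3) now give $|\vpib|-|\xout|\le|\xout|\log(1+Q)/(\gamma K)$.
\end{proof}

\paragraph{Proof of the Main Lemma.}
We bound the contributions of the columns, the rows, and the surcharges separately. The columns make a non-negative total profit at the prices $\vpi^{(k)}$ (Lemma~\ref{lem:columns}). The rows satisfy the mirror-prox inequality with some slack at each overloaded row (Lemma~\ref{lem:rows}). This slack pays for starting a surcharge, and a surcharge that has started pays for its own growth (Lemma~\ref{lem:surcharge}). Let
\[
H_k=\{i:(\mA\vx^{(k)})_i\ge B\}
\]
be the set of overloaded rows.

\begin{lemma}\label{lem:columns}(Column steps.)
For every column $j$,
\[
\sum_{k=1}^Kx_j^{(k)}\big(1-(\mA^T\vpi^{(k)})_j\big)\ge0
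\qquad\text{and}\qquad
\sum_{k=1}^K\big(1-(\mA^T\vpi^{(k)})_j\big)\le(\lambda_j+1)L.
\]
\end{lemma}
\begin{proof}
Let $s_k=(\mA^T\vpi^{(k)})_j$ and $\delta_k=1-u_j^{(k-1)}/u_j^{(k)}$. By \eqref{eq:F}, $u_j^{(k)}\ge u_j^{(k-1)}\frac{\lambda_j+1}{\lambda_j+s_k}$, with equality if $x_j^{(k)}>0$. Equivalently,
\[
1-s_k\le(\lambda_j+1)\delta_k,\qquad\text{with equality if }x_j^{(k)}>0.
\]
Also $\delta_k\le\log(u_j^{(k)}/u_j^{(k-1)})$, so $\sum_k\delta_k\le\log(u_j^{(K)}/p_j)$. By Lemma~\ref{lem:load}, $\vu^{(K)}/R$ is feasible, so $u_j^{(K)}\le RPp_j$. This proves the second claim. For the first,
\[
\frac1{\lambda_j+1}\sum_kx_j^{(k)}(1-s_k)=\sum_k(u_j^{(k)}-p_j)\delta_k\ge u_j^{(K)}-p_j-p_j\log\frac{u_j^{(K)}}{p_j}\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rows}(Row steps.)
For all $k\ge1$ and $\vv\ge\zeros$,
\[
\innp{\mA\vx^{(k)}-\ones,\vv-\vyh^{(k)}}\le\frac{D(\vv,\vy^{(k-1)})-D(\vv,\vy^{(k)})}{\gamma}-\gamma\sum_{i\in H_k}q_i.
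\]
\end{lemma}
\begin{proof}
Let $\vr=\mA\vx^{(k)}$, $\hat{\vr}=\mA\vxh^{(k)}$, $\vd=\vyh^{(k)}-\vy^{(k-1)}$, and $\va=\vy^{(k)}-\vyh^{(k)}$. Two applications of Fact~\ref{fact:bregman}(1), and Lemma~\ref{lem:smooth} with $\gamma R=1/4$, give
\begin{align*}
\gamma\innp{\vr-\ones,\vv-\vy^{(k)}}&\le D(\vv,\vy^{(k-1)})-D(\vv,\vy^{(k)})-D(\vy^{(k)},\vy^{(k-1)}),\\
\gamma\innp{\hat{\vr}-\ones,\va}&\le D(\vy^{(k)},\vy^{(k-1)})-D(\vy^{(k)},\vyh^{(k)})-D(\vyh^{(k)},\vy^{(k-1)}),\\
\gamma\innp{\vr-\hat{\vr},\va}&\le\tfrac18\big(\|\va\|_k^2+\|\vd\|_k^2\big).
\end{align*}
By Lemma~\ref{lem:load}, both $\vyh^{(k)}+\vq$ and $\vy^{(k)}+\vq$ are at most $e^{\gamma R}\vw^{(k)}\le2\vw^{(k)}$. So Fact~\ref{fact:bregman}(2) yields $D(\vy^{(k)},\vyh^{(k)})+D(\vyh^{(k)},\vy^{(k-1)})\ge\frac14(\|\va\|_k^2+\|\vd\|_k^2)$. Adding the three inequalities and using $\|\va\|_k^2+\|\vd\|_k^2\ge\frac12\|\va+\vd\|_k^2$, we obtain
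\[
\gamma\innp{\vr-\ones,\vv-\vyh^{(k)}}\le D(\vv,\vy^{(k-1)})-D(\vv,\vy^{(k)})-\tfrac1{16}\|\vy^{(k)}-\vy^{(k-1)}\|_k^2.
\]
If $i\in H_k$, then $y_i^{(k)}-y_i^{(k-1)}\ge\gamma(B-1)w_i^{(k)}\ge4\gamma w_i^{(k)}$. As $w_i^{(k)}\ge q_i$, it follows that $\frac1{16}\|\vy^{(k)}-\vy^{(k-1)}\|_k^2\ge\gamma^2\sum_{i\in H_k}q_i$. Dividing by $\gamma$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:surcharge}(Surcharge steps.)
For all $k\ge1$,
\[
-\innp{\mA\vx^{(k)}-\ones,\vz^{(k-1)}}\le|\vz^{(k-1)}|-|\vz^{(k)}|+\gamma\sum_{i\in H_k}q_i.
\]
\end{lemma}
\begin{proof}
A row $i\in H_k$ contributes at most $(1-B)z_i^{(k-1)}=z_i^{(k-1)}-z_i^{(k)}+\gamma q_i$ to the left-hand side. Any other row contributes at most $z_i^{(k-1)}=z_i^{(k-1)}-z_i^{(k)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Add Lemmas~\ref{lem:rows} and~\ref{lem:surcharge} and sum over $k$. The sums over $H_k$ cancel and the other terms telescope. Since $\vy^{(0)}=\vz^{(0)}=\zeros$,
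\[
\sum_{k=1}^K\Big(\innp{\vv,\mA\vx^{(k)}-\ones}+|\vpi^{(k)}|-\innp{\vpi^{(k)},\mA\vx^{(k)}}\Big)\le\frac{D(\vv,\zeros)}{\gamma}.
\]
The first part of Lemma~\ref{lem:columns}, summed over $j$, gives $\sum_k\innp{\vpi^{(k)},\mA\vx^{(k)}}\le\sum_k|\vx^{(k)}|$. Substitute this and divide by $K$.
\end{proof}

\subsection{Extracting a Covering Solution}

A column with large $(\mA^T\vq)_j$ takes short steps, so $\vpib$ may cover it poorly. Such a column is, however, covered many times over by $\vq$, and a small multiple of $\vq$ makes up the deficit. This is why the coefficients of $\mA$ do not appear in the iteration count.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$, Algorithm~\ref{algo} returns $\xout$ feasible for \eqref{eq:P} and $\yout$ feasible for \eqref{eq:C} such that
\[
|\xout|\ge(1-\epsilon)\,|\yout|.
\]
In particular, $|\xout|\ge(1-\epsilon)\opt$ and $|\yout|\le\opt/(1-\epsilon)$. Furthermore:
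\begin{enumerate}
\item With local offsets, it is a distributed algorithm that takes $4K+O(1)$ rounds, where
\[
K=O\bigg(\frac1\epsilon\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2\bigg).
\]
Its total work is $O(NK)$ and its parallel depth is $O(K\log\Delta)$.
\item With global offsets, it accesses $\mA$ only through $O\big(\frac{\log(m)\log(mn)}{\epsilon(\log\log m)^2}\big)$ products with $\mA$ and $\mA^T$, and performs $O(m+n)$ further operations per product.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a=(\lambda+2)L/K$ and $b=\log(1+Q)/(\gamma K)$, so that $a+b=C/K\le\epsilon<1$. Since $\lambda_j=\lambda+(\mA^T\vq)_j$, the second part of Lemma~\ref{lem:columns} can be written as
\[
\mA^T\Big(\vpib+\frac LK\vq\Big)\ge\Big(1-\frac{(\lambda+1)L}{K}\Big)\ones.
\]
Thus $\yout$ is feasible for \eqref{eq:C}, and so $|\vq|\le\opt\le|\yout|$. By the definition of $\yout$ and Theorem~\ref{thm:packing},
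\[
(1-a)|\yout|=|\vpib|+\frac LK\big(|\vq|-|\yout|\big)\le|\vpib|\le(1+b)|\xout|.
\]
The approximation guarantee follows from $\frac{1-a}{1+b}\ge1-a-b$.

The bounds on $K$ follow from \eqref{eq:Cbound} and Proposition~\ref{prop:offsets}. An iteration consists of four products with $\mA$ or $\mA^T$, each taking one round, and of coordinatewise updates. With local offsets, each of $p_j$, $q_i$, $\lambda_j$, and $\theta_j$ is computed in $O(1)$ rounds. With global offsets, the only other products needed are $\mA^T\ones$, $\mA^T\vq$, and $\mA\vxb$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We prove the lower bound in the LOCAL model. Messages and local computation are unbounded. Processors have distinct identifiers from $\{1,\dots,m+n\}$, numbered ports, and private random bits, and they know $m$, $n$, $\Delta$, and $\epsilon$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $\epsilon\in(0,1/6]$. Suppose that, on every $0/1$ matrix with at most $\Delta$ ones in each row and column, a $T$-round LOCAL algorithm outputs with probability at least $2/3$ a feasible solution of \eqref{eq:P} of value at least $(1-\epsilon)\opt$. Then
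\[
T\ge\frac{c_0}{\epsilon}\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2.
\]
The same holds for feasible solutions of \eqref{eq:C} of value at most $(1+\epsilon)\opt$.
\end{theorem}

We build a gadget of degree $2^{O(d\log d)}$ whose structure takes at least $d^2$ rounds to discover. The gadget is regular, so the discovery cannot begin until it is triggered from outside. We then chain $M=\Theta(1/\epsilon)$ gadgets so that each is triggered by the last step of the previous one. A change at the end of the chain alters $\opt$ by a factor $1+\Theta(1/M)$, yet no processor can detect it in about $Md^2$ rounds.

\subsection{The Construction and Its Optimal Values}

Fix integers $d\ge2$ and $M\ge1$, and let $\beta=d^2+3$. We first describe the instances by \emph{types} of rows and columns. Each type has a weight, which will be its number of vertices.

\paragraph{The Gadget.} The column types are $0,1,\dots,d^2$ and $*=d^2+1$. The row types are a special type $\circ$ and the pairs $(a,b)$ with $0\le a<d$ and $0\le b\le d$. The pair $(a,b)$ has \emph{phase} $a$ and \emph{rank} $ad+b$. The weights are
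\begin{gather*}
\mu_c=(\beta-1)^{d-\lceil c/d\rceil}\quad(0\le c\le d^2),\qquad\mu_*=1,\\
\nu_{(a,b)}=(\beta-1)\beta^{d-1-b}\quad(b<d),\qquad\nu_{(a,d)}=1,\qquad\nu_\circ=d\beta^d.
\end{gather*}
Note that $\sum_{b\ge1}\nu_{(a,b)}=\beta^{d-1}$, that each phase has weight $\beta^d$, and that $\sum_{c\ge1}\mu_c\le(d^2+1)(\beta-1)^{d-1}\le\mu_0$. Let $\mE$ be the matrix whose non-zero entries are, for $0\le a<d$ and $1\le b\le d$,
\begin{gather*}
E_{(a,b),\,ad+b}=\begin{cases}\beta,&b<d,\\ \beta-1,&b=d,\end{cases}\qquad E_{(a,b-1),\,ad+b}=-1,\\
E_{(a,b),\,ad}=-1,\qquad E_{(a,0),\,ad}=\frac1{\beta-1}.
\end{gather*}
Since $\mu_{ad}=(\beta-1)\mu_{ad+b}$ for $1\le b\le d$, every row of $\mE$ is orthogonal to $\vmu$. Within phase $a$, the $\vnu$-weighted sum of column $ad+b$ is $E_{(a,b),ad+b}\,\nu_{(a,b)}-\nu_{(a,b-1)}=0$, and that of column $ad$ is $\nu_{(a,0)}/(\beta-1)-\beta^{d-1}=0$. Thus
\begin{equation}\label{eq:zero-sums}
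\mE\vmu=\zeros,\qquad\sum_{b=0}^d\nu_{(a,b)}E_{(a,b),c}=0\quad\text{for all }a\text{ and }c.
\end{equation}
Let $\vg$ be $-1$ on the row type $\circ$ and $1$ on all other row types. On the column types, let $\vf=\ve_*-\ve_{d^2}$, let $h_c=1$ for $c\ge1$, and let $h_0=-\sum_{c\ge1}\mu_c/\mu_0\in[-1,0)$. Then
\begin{equation}\label{eq:orth}
\innp{\vnu,\vg}=\innp{\vmu,\vh}=\innp{\vmu,\vf}=0.
\end{equation}
With $\mJ$ denoting the all-ones matrix, the gadget and the link between consecutive gadgets are
\[
\mU=2\mJ-\vg\vh^T+\mE,\qquad\mV=\mJ+\vg\vf^T.
\]
Both are non-negative, because $\vf,\vg,\vh$ have entries in $[-1,1]$ and $\mE$ has entries at least $-1$.

\paragraph{The Chain.} For $\sigma\in\{0,1\}$, the matrix $\mW^\sigma$ has row blocks $1,\dots,M+1$ and column blocks $0,\dots,M$, each a copy of the weighted types above. Its non-zero blocks are
\begin{gather*}
\mW^\sigma_{1,0}=\tfrac32(\ones+\vg)\ones^T,\qquad\mW^\sigma_{\ell,\ell}=\mU\quad(1\le\ell\le M),\\
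\mW^\sigma_{\ell+1,\ell}=\mV\quad(1\le\ell<M),\qquad\mW^\sigma_{M+1,M}=3(\mJ+\sigma\vg\vf^T).
\end{gather*}
The next proposition is what allows a covering solution to pass through a gadget without loss.

\begin{proposition}\label{prop:omega}
There is a vector $\vom\ge\zeros$ on the row types with $\omega_\circ=0$, $|\vom|=1$, and $\mE^T\vom=\vh-\vf$.
\end{proposition}
\begin{proof}
The types $(a,b)$ with $b\ge1$ have ranks $1,\dots,d^2$, one each. Let $\mE'$ be the square submatrix of $\mE$ with these rows, ordered by rank, and with columns $1,\dots,d^2$. Its off-diagonal entries are non-positive, and each of its rows sums to at least $\beta-2=d^2+1$. So $\mE'$ is strictly diagonally dominant, and its inverse is non-negative by the Neumann series. Hence there is $\vom'\ge\zeros$, supported on these rows, with $(\mE^T\vom')_c=h_c-f_c$ for $1\le c\le d^2$. The right-hand sides sum to $d^2+1$, so adding the equations gives $|\vom'|\le1$.

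The equation also holds for $c=*$, where both sides vanish. It then holds for $c=0$, since $\mE^T\vom'$ and $\vh-\vf$ are both orthogonal to $\vmu$. Finally, by \eqref{eq:zero-sums}, the restriction of $\vnu$ to the types other than $\circ$ lies in the kernel of $\mE^T$. Adding a non-negative multiple of it to $\vom'$ brings the total to one.
\end{proof}

\begin{lemma}\label{lem:values}(Separated optimal values.)
There are $\bm\xi,\bm\zeta\ge\zeros$ with
\[
\mW^0\bm\xi=3\cdot\ones,\quad|\bm\xi|=M+\tfrac23,\qquad\text{and}\qquad(\mW^1)^T\bm\zeta=3\cdot\ones,\quad|\bm\zeta|=M+\tfrac13.
\]
\end{lemma}
\begin{proof}
Let $\bm\xi$ be $\frac23\ve_*$ in column block $0$ and $\ve_*$ in the other column blocks. A row block $\ell\le M$ receives $\mU\ve_*=2\cdot\ones-\vg$ from column block $\ell$, and $\ones+\vg$ from column block $\ell-1$. Row block $M+1$ receives $3\mJ\ve_*=3\cdot\ones$.

Let $\bm\zeta$ be $\frac13\vom$ in row block $M+1$ and $\vom$ in the other row blocks. We have $\innp{\vg,\vom}=|\vom|=1$, so column block $0$ receives $3\cdot\ones$. A column block $\ell\ge1$ receives $\mU^T\vom=2\cdot\ones-\vf$ from row block $\ell$, and $\mV^T\vom=\ones+\vf$ from row block $\ell+1$.
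\end{proof}

\subsection{Indistinguishability}

For each integer $s$ we define two partitions of the types of one gadget.
\begin{itemize}
\item In $\mathcal C_s$, the column types $c<s$ are singletons, and the remaining ones form a single part.
\item For $s<0$, $\mathcal R_s$ has a single part containing all row types. For $s\ge0$, the type $\circ$ and the types of rank less than $s$ are singletons, and the remaining types of each phase form one part.
\end{itemize}
Both partitions become finer as $s$ grows. For a set $S$ of types, $\vmu_S$ and $\vnu_S$ denote the weight vectors with all coordinates outside $S$ set to zero.

\begin{proposition}\label{prop:gadget}
If $S\in\mathcal C_s$, then $\mU\vmu_S$ is constant on each part of $\mathcal R_s$. If $S\in\mathcal R_s$, then $\mU^T\vnu_S$ is constant on each part of $\mathcal C_{s+1}$.
\end{proposition}
\begin{proof}
By \eqref{eq:zero-sums} and \eqref{eq:orth}, $\mU\vmu$ and $\mU^T\vnu$ are constant vectors.

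For the first claim it therefore suffices to treat $S=\{c\}$ with $0\le c<s$, as the remaining part follows by subtraction. The vector $\vg$ is constant on the parts of $\mathcal R_s$. Consider column $c$ of $\mE$ within phase $a$. If $c=ad+b$ with $1\le b\le d$, it is supported on the types of rank $c-1$ and $c$, which are singletons. If $c=ad$, it is constant except on the type $(a,0)$, which has rank $c$ and is a singleton. Otherwise it is zero.

For the second claim we may assume $s\ge0$. Then $\vh$ is constant on the parts of $\mathcal C_{s+1}$, so it suffices to show $(\mE^T\vnu_S)_c=0$ for $c\ge s+1$. Within a phase, the non-zero entries of column $c$ lie on types of rank at least $c-1\ge s$. These types all belong to one part of $\mathcal R_s$, and the weighted sum of the entries is zero by \eqref{eq:zero-sums}.
\end{proof}

We now give each gadget of the chain its own delay. For $t\ge0$ and $\ell\ge1$, let $s_\ell(t)=t-(\ell-1)(d^2+1)$. Partition row block $\ell$ by $\mathcal R_{s_\ell(t)}$ and column block $\ell$ by $\mathcal C_{s_\ell(t)}$, and keep column block $0$ as one part. We call the resulting parts \emph{$t$-classes}. Every $(t+1)$-class is contained in a $t$-class. Let $t^*=M(d^2+1)$.

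\begin{lemma}\label{lem:classes}(Slow refinement.)
Let $0\le t<t^*$, and let $S$ be a $t$-class of columns (respectively, of rows). Then $\mW^\sigma\vmu_S$ (respectively, $(\mW^\sigma)^T\vnu_S$) does not depend on $\sigma$ and is constant on every $(t+1)$-class.
\end{lemma}
\begin{proof}
We check each block. The blocks $\mU$ are handled by Proposition~\ref{prop:gadget}. The block $\mW^\sigma_{1,0}$ has identical columns, and these are constant on the parts of $\mathcal R_0$. Multiples of $\mJ$ contribute constant vectors. It remains to consider the term $\vg\vf^T$ in block $(\ell+1,\ell)$, for $1\le\ell\le M$.

If $s_\ell(t)\le d^2$, then the types $d^2$ and $*$ of column block $\ell$ lie in the same $t$-class. Also $s_{\ell+1}(t)<0$, so row block $\ell+1$ is a single $t$-class. By \eqref{eq:orth}, the term contributes zero in both directions. This case always applies to $\ell=M$, because $t<t^*$, and so nothing depends on $\sigma$.

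If $s_\ell(t)>d^2$, then all classes in column block $\ell$ are singletons. Also $s_{\ell+1}(t)\ge0$, so $\vg$ is constant on the classes in row block $\ell+1$.
\end{proof}

\subsection{From Types to Networks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor1/(6\epsilon)\rfloor\ge1$, so that $\epsilon<1/(3M+2)$. Let $d$ be the largest integer with $10d(d^2+3)^{2d}\le\Delta$. For large $\Delta_0$ we have $d\ge2$ and $d=\Theta(\log\Delta/\log\log\Delta)$.

\emph{The instances.} Form a bipartite multigraph with $\nu_r$ vertices for each row $r$ of $\mW^\sigma$ and $\mu_c$ vertices for each column $c$. Join each vertex of type $r$ to each vertex of type $c$ by $\mu_0W^\sigma_{rc}$ parallel edges; this number is a non-negative integer. A column block has weight at most $2\mu_0\le2\beta^d$, and a row block has weight $2d\beta^d$. By \eqref{eq:zero-sums} and \eqref{eq:orth}, every weighted row or column sum of $\mW^\sigma$ is positive and at most five times the weight of a block. So all degrees lie between $1$ and $10d\beta^{2d}\le\Delta$.

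Next we remove short cycles. Free groups are residually finite. Hence there are a finite group $\Gamma$ and elements $\chi_e\in\Gamma$, one for each edge $e$ of the two multigraphs, such that no non-empty reduced word of length at most $2t^*+2$ in the symbols $\chi_e^{\pm1}$ equals the identity. Replace each vertex $v$ by $\{v\}\times\Gamma$, and replace each edge $e$ from row $i$ to column $j$ by the edges from $(i,\chi)$ to $(j,\chi\chi_e)$, for $\chi\in\Gamma$. The two resulting graphs have the same vertex set, are simple, and have girth greater than $2t^*+2$. Each vertex keeps its number of neighbors of each type. Let $\mA^0$ and $\mA^1$ be their $0/1$ biadjacency matrices.

Give each column of type $c$ the value $\xi_c/(3\mu_0\mu_c)$, and each row of type $r$ the value $\zeta_r/(3\mu_0\nu_r)$. By Lemma~\ref{lem:values}, these are a packing solution for $\mA^0$ and a covering solution for $\mA^1$. With $\kappa=|\Gamma|/(3\mu_0)$,
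\begin{equation}\label{eq:sep}
\opt(\mA^0)\ge\kappa\big(M+\tfrac23\big),\qquad\opt(\mA^1)\le\kappa\big(M+\tfrac13\big).
\end{equation}

\emph{Equal views.} The balls of radius $t^*$ around a vertex in the two graphs are trees, and we claim that they are isomorphic as rooted trees. We match them level by level, so that matched vertices at depth $l$ lie in the same $(t^*-l)$-class. By Lemma~\ref{lem:classes}, two matched vertices at depth $l<t^*$ have equally many neighbors in each $(t^*-l-1)$-class. Their parents, if any, lie in a common $(t^*-l+1)$-class, and hence in a common $(t^*-l-1)$-class. Their children can therefore be matched class by class.

\emph{The algorithm.} Suppose that $T+3\le t^*$. Using two more rounds, we make the output always feasible. First clip all values to $[0,1]$. For packing, every column in a violated row then takes the value $0$. For covering, every row containing an uncovered column takes the value $1$. A successful run remains successful.

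Run the modified algorithm on $\rho$ disjoint copies of $\mA^\sigma$, with uniformly random identifiers and port numbers. Let $X_\sigma$ be the objective value divided by $\rho$. The output distribution of a vertex is determined by its side and its ball of radius $T+3$. Thus $\mathbb E X_0=\mathbb E X_1$; call this number $\phi$. The value on one copy is a bounded function of the identifiers, ports, and random bits in that copy. The identifiers of two different copies are within total variation distance $O(1/\rho)$ of being independent. Hence $\operatorname{Var}X_\sigma=O(1/\rho)$, with a constant that depends only on the size of one copy. By Chebyshev's inequality, a bound on $X_\sigma$ that holds with probability $2/3$ also holds for $\phi$, up to $o(1)$ as $\rho\to\infty$.

For packing, success on $\mA^0$, feasibility on $\mA^1$, and \eqref{eq:sep} give
\[
(1-\epsilon)\kappa\big(M+\tfrac23\big)-o(1)\le\phi\le\kappa\big(M+\tfrac13\big).
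\]
For covering, feasibility on $\mA^0$ and success on $\mA^1$ give
\[
\kappa\big(M+\tfrac23\big)\le\phi\le(1+\epsilon)\kappa\big(M+\tfrac13\big)+o(1).
\]
For large $\rho$, each of these contradicts $\epsilon<1/(3M+2)$. Therefore $T\ge M(d^2+1)-2\ge Md^2/2\ge d^2/(24\epsilon)$.
\end{proof}

Large girth is needed only to handle identifiers, ports, and randomness. Consider instead a deterministic algorithm without identifiers, in which each processor broadcasts a message and receives the multiset of its neighbors' messages. Algorithm~\ref{algo} and the algorithm of \cite{DO17} are of this kind. By Lemma~\ref{lem:classes} and induction, the state of a processor after $t<t^*$ rounds depends only on its $(t+1)$-class, and not on $\sigma$. We may then take $\Gamma=\mathbb Z_\Delta$, with distinct labels on parallel edges, which gives $N=O(\Delta^3/\epsilon)$. For these algorithms and $\epsilon\ge1/\Delta$, the lower bound becomes $\Omega(\frac1\epsilon(\frac{\log N}{\log\log N})^2)$. Within this class, Theorem~\ref{thm:main} is therefore also tight as a function of the input size.

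\end{document}
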